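\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\hTh}{\widehat{\bm{\Theta}}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Sxx}{\widehat{\bm{\Sigma}}_{xx}}
\newcommand{\Sxy}{\widehat{\bm{\Sigma}}_{xy}}
\newcommand{\dx}{\dot{\bm{x}}}
\newcommand{\dy}{\dot{\bm{y}}}
\newcommand{\dL}{\dot{\mathcal{L}}}

\begin{document}
\title{A Short Proof of the Error Bounds for\\ Quantized Low-Rank Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank multivariate regression (LRMR) fits many related responses with one low-rank coefficient matrix. Chen, Wang and Ng showed that nuclear norm Lasso estimators keep the error rate $\sqrt{r(d_1+d_2)/n}$ when covariates and responses are dithered and uniformly quantized. In this paper, we give a short, self-contained proof of their theorem. It rests on two observations. First, the quantization noise under triangular dither is a sum of three pairwise independent uniform vectors, which removes the Fourier theory of dithering. Second, truncating the estimator to rank $r$ removes the subspace decomposition and the cone condition, so that one inequality covers both the constrained and the regularized Lasso. All constants are explicit, and we restore a scale factor missing from the printed sample size condition. The argument also yields the theorem on matrix responses with one hypothesis fewer.
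\end{abstract}

\begin{IEEEkeywords}
dithering, quantization, multiresponse regression, nuclear norm, pairwise independence.
\end{IEEEkeywords}

\section{Introduction}
Data are rounded to finite precision before they are stored or transmitted. Plain rounding can create a bias that persists however many samples are collected. The classical remedy is dithering, in which random noise is added to the input of the quantizer \cite{schuchman,gray}.

Chen, Wang and Ng \cite{cwn} analysed this remedy for the low-rank multivariate regression (LRMR) model
\begin{equation}\label{model}
\bm y_k=\Th_0^\top\bm x_k+\bm\epsilon_k,\quad k=1,\dots,n,
\end{equation}
where $\Th_0\in\R^{d_1\times d_2}$ has rank at most $r$. They use triangular dither for $\bm x_k$ and uniform dither for $\bm y_k$. Their main theorem \cite[Thm.~1]{cwn} bounds the Frobenius error of a constrained Lasso by a multiple of $\sqrt{r(d_1+d_2)/n}$, with the quantization levels entering only through the multiplier. Companion theorems treat the regularized Lasso and matrix responses.

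Their proof has three layers. The moments of the quantization noise come from two characteristic function theorems of Gray and Stockham \cite{gray}. The random terms are handled by a covariance estimation theorem and by a covering argument with Bernstein's inequality, applied to three pieces of the gradient. The rank enters through decomposability of the nuclear norm over a pair of subspaces, from which a cone condition is derived for each estimator.

In this paper, we replace each layer by a few lines of direct argument. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Thms.~1--2]{cwn} for partial and complete quantization at once. The noise covariance follows from pairwise independence (Lemma~\ref{dither}), the gradient is a single centered average (Lemma~\ref{score}), and the rank enters through two triangle inequalities (Lemma~\ref{trunc}). No dithering theorem or concentration inequality is quoted. Our sample size condition is that of \cite{cwn} after the correction of a dropped factor, without which the statement is false (Remark~\ref{size}).
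\item The same lemmas prove \cite[Thm.~3]{cwn}, on $p\times q$ responses with $s$ covariates. The condition $s=O(p+q)$ imposed there under complete quantization is not needed.
\end{itemize}

\subsection{Related works}
Lasso with dithered responses was studied in \cite{thramp}, and triangular dither for covariates in \cite{heavy}; see \cite{hill} for recent work on regression from one-bit data. We know of no proof of the theorems of \cite{cwn} other than the original, so we also compare with the shortcuts available for each layer.

That a dithered quantizer has uniform error is classical \cite{schuchman}. So is the noise variance $\delta^2/4$ under triangular dither \cite{gray,lipshitz}, which \cite{heavy,cwn,twobit} obtain from characteristic functions. We use instead the folklore fact that two independent uniform variables and their sum modulo one are pairwise independent. This fact serves a different purpose in \cite{lin}, where it generates dithers across coordinates.

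The decomposability argument in \cite{cwn} follows \cite{recht,nw}. Koltchinskii, Lounici and Tsybakov \cite{klt} avoid the cone by using the subdifferential of the nuclear norm. Oymak et al.\ \cite{oymak} avoid the subspaces by quoting the singular value inequality $\sum_i|\sigma_i(\bm X)-\sigma_i(\bm Y)|\le\|\bm X-\bm Y\|_{nu}$, which implies Lemma~\ref{trunc} with a better constant. Our proof of that lemma needs neither tool. It borrows the pruning estimate from the analysis of greedy algorithms \cite{cosamp}.

The concentration bound we need is standard, and sharper forms follow from generic chaining \cite{cross}. We prove it by Zhivotovskiy's method of averaging over balls \cite[Prop.~2]{zhiv}, with his entropy duality replaced by a direct use of Jensen's inequality. Finally, the residual in Lemma~\ref{score} is the usual one in errors-in-variables regression \cite{fuller}.

\subsection{Outline}
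Section~\ref{prelim} proves the two probabilistic lemmas. Section~\ref{main} proves the main theorem and its regularized version. Section~\ref{matrix} treats matrix responses, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}
\textbf{(Notation).} The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{nu}$, and $\langle\bm A,\bm B\rangle=\mathrm{Tr}(\bm A^\top\bm B)$. The singular value decomposition (SVD) gives $\langle\bm A,\bm B\rangle\le\|\bm A\|_{op}\|\bm B\|_{nu}$ and $\|\bm A\|_{nu}\le\sqrt{\rank\bm A}\,\|\bm A\|_F$. The uniform law on $W$ is $\mathscr U(W)$. The symbols $\gtrsim$ and $O(\cdot)$ hide absolute constants.

\subsection{High-dimensional probability}
For $j=1,2$ we use the norms $\|X\|_{\psi_j}=\inf\{t>0:\E e^{|X/t|^j}\le2\}$. For a random vector, $\|\bm X\|_{\psi_2}$ is the supremum of $\|\bm v^\top\bm X\|_{\psi_2}$ over unit vectors $\bm v$. Since $e^{|xy|}\le\frac12(e^{x^2}+e^{y^2})$, any two random variables satisfy
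\begin{equation}\label{product}
\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}.
\end{equation}

\begin{lemma}\label{conc}
Let $\bm Z_1,\dots,\bm Z_n\in\R^{p\times q}$ be i.i.d., with $\|\bm u^\top\bm Z_1\bm v\|_{\psi_1}\le\alpha$ for all unit vectors $\bm u,\bm v$. If $\frac{p+q}2\le m\le n$, then with probability at least $1-e^{-m}$,
\[
\Big\|\frac1n\sum_{k=1}^n(\bm Z_k-\E\bm Z_k)\Big\|_{op}\le14\alpha\sqrt{\frac mn}.
\]
\end{lemma}
\begin{proof}
We may take $\alpha=1$. Put $t=\sqrt{m/n}\le1$ and $\bm M=t\sum_k(\bm Z_k-\E\bm Z_k)$. The claim is then $\|\bm M\|_{op}\le14m$.

Fix $\bm u,\bm v$ in the unit balls and let $z=\bm u^\top\bm Z_1\bm v$. The power series gives $e^{tz}\le1+tz+t^2(e^{|z|}-1)$, so $\E e^{tz}\le1+t\E z+t^2\le e^{t\E z+t^2}$. By independence, $\E e^{\bm u^\top\bm M\bm v}\le e^{nt^2}=e^m$.

Now draw $\bm u,\bm v$ uniformly from the unit balls, independently of each other and of $\bm M$. Given $\bm M$, choose unit vectors with $\bm u_*^\top\bm M\bm v_*=\|\bm M\|_{op}$. With probability $2^{-p-q}\ge4^{-m}$, the points $\bm u,\bm v$ fall in the balls of radius $\frac12$ centered at $\bm u_*/2,\bm v_*/2$. Conditioned on this, $\bm u^\top\bm M\bm v$ has mean $\|\bm M\|_{op}/4$. Jensen's inequality therefore gives
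\[
4^{-m}\,\E e^{\|\bm M\|_{op}/4}\le\E e^{\bm u^\top\bm M\bm v}\le e^m.
\]
By Markov's inequality, $\|\bm M\|_{op}>14m$ has probability at most $(4e)^me^{-7m/2}\le e^{-m}$.
\end{proof}

\subsection{Dithered uniform quantization}
For $\delta>0$ let $\mathcal Q_\delta(a)=\delta(\lfloor a/\delta\rfloor+\frac12)$, and let $\mathcal Q_0(a)=a$. Both act entrywise. Let $\bm u,\bm u'\sim\mathscr U([-\frac\delta2,\frac\delta2]^N)$ be independent. At level $\delta$, a \emph{uniform dither} has the law of $\bm u$, and a \emph{triangular dither} has the law of $\bm u+\bm u'$. We have
\begin{equation}\label{cube}
\E\bm u=0,\qquad\E\bm u\bm u^\top=\tfrac{\delta^2}{12}\bm I,\qquad\|\bm u\|_{\psi_2}\le\tfrac\delta2.
\end{equation}
For the last bound, let $\bm v$ be a unit vector. From $\frac{\sinh x}{x}\le e^{x^2/6}$ we get $\E e^{t\bm v^\top\bm u}\le e^{t^2\delta^2/24}$. Averaging over $t=\sqrt8\,g/\delta$ with $g\sim\mathcal N(0,1)$ gives $\E e^{4(\bm v^\top\bm u)^2/\delta^2}\le\E e^{g^2/3}=\sqrt3<2$.

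\begin{lemma}\label{dither}
Fix $\bm a\in\R^N$, and let $\bm\xi=\mathcal Q_\delta(\bm a+\bm\tau)-\bm a$.

\noindent{\rm(a) (Uniform Dither).} If $\bm\tau=\bm u$, then $\E\bm\xi=0$ and $\|\bm\xi\|_{\psi_2}\le\delta$.

\noindent{\rm(b) (Triangular Dither).} If $\bm\tau=\bm u+\bm u'$, then $\E\bm\xi=0$, $\|\bm\xi\|_{\psi_2}\le\frac32\delta$ and $\E\bm\xi\bm\xi^\top=\frac{\delta^2}4\bm I$.
\end{lemma}
\begin{proof}
Assume $\delta>0$. The function $h(t)=\mathcal Q_\delta(t)-t$ has period $\delta$ and equals $\frac\delta2-t$ on $[0,\delta)$. Hence $h(\bm b+\bm u)$ has the law of $\bm u$ for every fixed $\bm b$. Write $\bm\xi=\bm\tau+\bm w$ with $\bm w=h(\bm a+\bm\tau)$.

In (a), $\bm\xi=\bm u+\bm w$ is a sum of two uniform vectors. In (b), $\bm w$ is uniform conditionally on $\bm u'$, so it is independent of $\bm u'$. By symmetry it is independent of $\bm u$. Thus $\bm\xi=\bm u+\bm u'+\bm w$ is a sum of three pairwise independent uniform vectors, and their covariances add. All claims now follow from (\ref{cube}) and the triangle inequality.
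\end{proof}

\section{Quantized low-rank multivariate regression}\label{main}
We work under \cite[Assumption~1]{cwn}, omitting its upper bound on the covariance.

\begin{assumption}\label{ass}
The pairs $(\bm x_k,\bm\epsilon_k)$ are i.i.d., with $\bm x_k$ and $\bm\epsilon_k$ independent and centered. They satisfy $\|\bm x_k\|_{\psi_2}\le K$, $\|\bm\epsilon_k\|_{\psi_2}\le E$ and $\bm\Sigma_{xx}:=\E\bm x_k\bm x_k^\top\succeq\kappa_0\bm I$, where $\kappa_0>0$. Model (\ref{model}) holds with $\rank\Th_0\le r$.
\end{assumption}

The observations are
\[
\dx_k=\mathcal Q_{\delta_1}(\bm x_k+\bm\phi_k),\qquad\dy_k=\mathcal Q_{\delta_2}(\bm y_k+\bm\tau_k),
\]
where $\bm\phi_k$ is a triangular dither at level $\delta_1$ and $\bm\tau_k$ is a uniform dither at level $\delta_2$. The dithers are independent of each other and of the data. Quantization is called \emph{partial} if $\delta_1=0$ and \emph{complete} if $\delta_1>0$. Throughout this section,
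\begin{gather*}
\dot K=K+\tfrac32\delta_1,\qquad\dot E=E+\delta_2+\tfrac32\delta_1\|\Th_0\|_{op},\\
d=d_1+d_2,\qquad\lambda_0=28\dot K\dot E\sqrt{d/n}.
\end{gather*}

\subsection{The empirical loss and its gradient}
The loss proposed in \cite{cwn} is
\begin{equation}\label{loss}
\dL(\Th)=\langle\Th,\Sxx\Th\rangle-2\langle\Th,\Sxy\rangle,
\end{equation}
where $\Sxx=\frac1n\sum_k\dx_k\dx_k^\top-\frac{\delta_1^2}4\bm I$ and $\Sxy=\frac1n\sum_k\dx_k\dy_k^\top$. With $\bm G=\Sxy-\Sxx\Th_0$, it expands as
\begin{equation}\label{expand}
\dL(\Th_0+\De)-\dL(\Th_0)=\langle\De,\Sxx\De\rangle-2\langle\bm G,\De\rangle.
\end{equation}

\begin{lemma}\label{score}
Let $\bm\eta_k=\dy_k-\Th_0^\top\dx_k$. Then $\|\dx_k\|_{\psi_2}\le\dot K$, $\|\bm\eta_k\|_{\psi_2}\le\dot E$, and
\begin{equation}\label{centered}
\begin{aligned}
\Sxx-\bm\Sigma_{xx}&=\frac1n\sum_{k=1}^n\big(\dx_k\dx_k^\top-\E\dx_k\dx_k^\top\big),\\
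\bm G&=\frac1n\sum_{k=1}^n\big(\dx_k\bm\eta_k^\top-\E\dx_k\bm\eta_k^\top\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm\xi_{k1}=\dx_k-\bm x_k$ and $\bm\xi_{k2}=\dy_k-\bm y_k$, so that
\[
\dx_k=\bm x_k+\bm\xi_{k1},\qquad\bm\eta_k=\bm\epsilon_k+\bm\xi_{k2}-\Th_0^\top\bm\xi_{k1}.
\]
Given $(\bm x_k,\bm\epsilon_k)$, the vectors $\bm\xi_{k1},\bm\xi_{k2}$ are independent and obey Lemma~\ref{dither}. Averaging over $(\bm x_k,\bm\epsilon_k)$ preserves the conclusions of that lemma, and the two norm bounds follow. It also shows that $\bm x_k,\bm\epsilon_k,\bm\xi_{k1},\bm\xi_{k2}$ are centered and mutually uncorrelated. Hence $\E\dx_k\dx_k^\top=\bm\Sigma_{xx}+\frac{\delta_1^2}4\bm I$ and $\E\dx_k\bm\eta_k^\top=-\frac{\delta_1^2}4\Th_0$. Since $\bm G=\frac1n\sum_k\dx_k\bm\eta_k^\top+\frac{\delta_1^2}4\Th_0$, this is (\ref{centered}).
\end{proof}

\subsection{Constrained Lasso}
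The constrained estimator is
\[
\hTh_c=\mathop{\arg\min}_{\|\Th\|_{nu}\le\|\Th_0\|_{nu}}\dL(\Th).
\]
The rank is used only through the next lemma, which bounds the slack in the triangle inequality when one summand has low rank.

\begin{lemma}\label{trunc}
If $\rank\bm B\le r$, then every $\bm A$ of the same size satisfies
\[
\|\bm A-\bm B\|_{nu}+\|\bm B\|_{nu}-\|\bm A\|_{nu}\le6\sqrt r\,\|\bm A-\bm B\|_F.
\]
\end{lemma}
\begin{proof}
Let $\bm A_r$ keep the $r$ leading terms of an SVD of $\bm A$, so that $\|\bm A-\bm A_r\|_{nu}+\|\bm A_r\|_{nu}=\|\bm A\|_{nu}$. Adding
\begin{align*}
\|\bm A-\bm B\|_{nu}&\le\|\bm A-\bm A_r\|_{nu}+\|\bm A_r-\bm B\|_{nu},\\
\|\bm B\|_{nu}&\le\|\bm A_r\|_{nu}+\|\bm A_r-\bm B\|_{nu}
\end{align*}
bounds the slack by $2\|\bm A_r-\bm B\|_{nu}\le2\sqrt{2r}\,\|\bm A_r-\bm B\|_F$. Since $\|\bm A-\bm A_r\|_F\le\|\bm A-\bm B\|_F$,\footnote{This is the Eckart--Young inequality. If $\bm A=\sum_i\sigma_i\bm u_i\bm v_i^\top$ and $\bm P$ is the orthogonal projection onto the range of $\bm B$, then $\|\bm A-\bm B\|_F^2\ge\|\bm A-\bm P\bm A\|_F^2=\sum_i\sigma_i^2(1-\|\bm P\bm u_i\|_2^2)\ge\sum_{i>r}\sigma_i^2$, because the numbers $\|\bm P\bm u_i\|_2^2$ lie in $[0,1]$ and sum to at most $r$.} we have $\|\bm A_r-\bm B\|_F\le2\|\bm A-\bm B\|_F$. Finally, $4\sqrt2<6$.
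\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm1}
{\rm(Constrained Lasso).} Suppose that Assumption~\ref{ass} holds and
\begin{equation}\label{sample}
n\ge\big(28\dot K^2/\kappa_0\big)^2d.
\end{equation}
With probability at least $1-2e^{-d}$, we have $\|\hTh_c-\Th_0\|_F\le12\lambda_0\sqrt r/\kappa_0$. In particular:

\noindent{\rm(a) (Partial Quantization).} If $\delta_1=0$, then
\[
\|\hTh_c-\Th_0\|_F\le336\,\frac{K(E+\delta_2)}{\kappa_0}\sqrt{\frac{rd}n}.
\]
{\rm(b) (Complete Quantization).} If $\delta_1>0$ and $\|\Th_0\|_{op}\le R$, then
\[
\|\hTh_c-\Th_0\|_F\le756\,\frac{(K+\delta_1)(E+\delta_2+R\delta_1)}{\kappa_0}\sqrt{\frac{rd}n}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1. Control the two averages.} From $1+x^2\le e^{x^2}$ we get $\kappa_0\le K^2$, so (\ref{sample}) implies $n\ge d$. Apply Lemma~\ref{conc} with $m=d$ to both lines of (\ref{centered}). By (\ref{product}), we may take $\alpha=\dot K^2$ and $\alpha=\dot K\dot E$. The first bound is $14\dot K^2\sqrt{d/n}\le\kappa_0/2$, and the second is $\lambda_0/2$. So with probability at least $1-2e^{-d}$,
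\begin{equation}\label{event}
\Sxx\succeq\tfrac{\kappa_0}2\bm I\quad\text{and}\quad2\|\bm G\|_{op}\le\lambda_0.
\end{equation}

\emph{Step 2. Bound the error.} Assume (\ref{event}). Let $\lambda\ge\lambda_0$, and let $\Th=\Th_0+\De$ be any matrix with
\begin{equation}\label{basic}
\dL(\Th)+\lambda\|\Th\|_{nu}\le\dL(\Th_0)+\lambda\|\Th_0\|_{nu}.
\end{equation}
By (\ref{expand}), (\ref{event}) and Lemma~\ref{trunc},
\begin{equation}\label{chain}
\begin{aligned}
\tfrac{\kappa_0}2\|\De\|_F^2&\le2\langle\bm G,\De\rangle+\lambda\big(\|\Th_0\|_{nu}-\|\Th\|_{nu}\big)\\
&\le\lambda\big(\|\De\|_{nu}+\|\Th_0\|_{nu}-\|\Th\|_{nu}\big)\\
&\le6\lambda\sqrt r\,\|\De\|_F.
\end{aligned}
\end{equation}
Thus $\|\De\|_F\le12\lambda\sqrt r/\kappa_0$. Neither the loss nor the nuclear norm of $\hTh_c$ exceeds that of $\Th_0$, so $\hTh_c$ satisfies (\ref{basic}) with $\lambda=\lambda_0$.
\end{proof}

The error bounds in (a) and (b) are those of \cite[Thm.~1]{cwn}. In (b), the failure probability improves from $Ce^{-cd_1}$ to $2e^{-(d_1+d_2)}$. It remains to compare the hypotheses on $n$.

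\begin{remark}\label{size}
{\rm(The sample size)} The condition in \cite{cwn} is $n\gtrsim(A_1/\kappa_0)^2d$, where $A_1$ is the multiplier in the covariance bound \cite[Lem.~4]{cwn}. It is printed as
\[
A_1=\frac{(K+c\delta_1)^2}{\kappa_0+\delta_1^2/4}.
\]
The estimate invoked there, \cite[Exercise~4.7.3]{vershynin}, carries a further factor $\|\E\dx_k\dx_k^\top\|_{op}\ge\kappa_0+\delta_1^2/4$, which was dropped. With this factor restored, $A_1\gtrsim\dot K^2$, and the condition of \cite{cwn} implies (\ref{sample}). The printed condition also implies (\ref{sample}) under the normalization $\kappa_0+\delta_1^2/4=O(1)$. Without the factor or such a normalization, the statement is false; see Appendix~\ref{counter}.
\end{remark}

\subsection{Regularized Lasso}
The regularized estimator is
\[
\hTh_p=\mathop{\arg\min}_{\Th\in\R^{d_1\times d_2}}\ \dL(\Th)+\lambda\|\Th\|_{nu}.
\]

\begin{theorem}\label{thm2}
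{\rm(Regularized Lasso).} Under Assumption~\ref{ass} and (\ref{sample}), with probability at least $1-2e^{-d}$,
\[
\|\hTh_p-\Th_0\|_F\le12\lambda\sqrt r/\kappa_0\quad\text{for all }\lambda\ge\lambda_0.
\]
\end{theorem}
\begin{proof}
On the event (\ref{event}) the objective is strongly convex, so $\hTh_p$ exists and is unique. It satisfies (\ref{basic}), so (\ref{chain}) applies.
\end{proof}

For $\|\Th_0\|_{op}\le R$ and any constant $C\ge63$, the choice $\lambda=C(K+\delta_1)(E+\delta_2+R\delta_1)\sqrt{d/n}$ is at least $\lambda_0$. Since $R$ drops out when $\delta_1=0$, this gives both parts of \cite[Thm.~2]{cwn}.

\section{Quantized low-rank regression with matrix response}\label{matrix}
The last theorem of \cite{cwn} concerns the model of \cite{kong},
\[
\bm Y_k=\sum_{i=1}^sx_{ki}\Th_0^{(i)}+\bm E_k\in\R^{p\times q},\quad k=1,\dots,n.
\]

\begin{assumption}\label{ass2}
The covariates $\bm x_k\in\R^s$ are as in Assumption~\ref{ass}. The $\bm E_k$ are i.i.d., centered and independent of the covariates, with $\|\bm u^\top\bm E_k\bm v\|_{\psi_2}\le E$ for all unit $\bm u,\bm v$. Moreover, $\sum_i\rank\Th_0^{(i)}\le r$.
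\end{assumption}

Identify $(\Th^{(1)},\dots,\Th^{(s)})$ with the $s\times pq$ matrix $\Th$ whose $i$-th row is $\mathrm{vec}(\Th^{(i)})^\top$. The model then becomes (\ref{model}) with $\bm y_k=\mathrm{vec}(\bm Y_k)$. Quantize as before, form the loss (\ref{loss}), and let $\hTh$ minimize $\dL(\Th)+\lambda\sum_i\|\Th^{(i)}\|_{nu}$.

\begin{theorem}\label{thm3}
{\rm(Matrix Response).} Let Assumption~\ref{ass2} hold, and let $R\ge(\sum_i\|\Th_0^{(i)}\|_{op}^2)^{1/2}$. Put $m=p+q+\log s$, $\dot K=K+\frac32\delta_1$ and $\dot E_1=E+\delta_2+\frac32R\delta_1$. Suppose that
\[
n\ge\max\big\{(28\dot K^2/\kappa_0)^2s,\ m\big\},\quad\lambda\ge28\dot K\dot E_1\sqrt{m/n}.
\]
Then $\|\hTh-\Th_0\|_F\le12\lambda\sqrt r/\kappa_0$ with probability at least $1-e^{-s}-e^{-(p+q)}$.
\end{theorem}

The proof is in Appendix~\ref{proof3}. When $\log s=O(p+q)$, this gives the rate $\sqrt{r(p+q)/n}$ and the multipliers in both parts of \cite[Thm.~3]{cwn}. It also spells out the dependence on $\dot K^2/\kappa_0$ left implicit in the condition $n\gtrsim s$ there. The additional hypothesis $s=O(p+q)$ of part (b) came from bounding a piece of the gradient by the norm of an $s\times s$ matrix. That piece does not arise when the residual is kept whole.

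\section{Conclusions}\label{concl}
The error bounds for quantized LRMR follow from the pairwise independence of three uniform vectors, one exponential moment bound, and a truncated SVD. The same chain of inequalities (\ref{chain}) serves all three estimators of \cite{cwn}. The quantizer enters only through Lemma~\ref{dither}. The proof therefore applies to any scheme that quantizes each $\bm x_k$ and $\bm y_k$ independently with conditionally centered sub-Gaussian noise, provided that the covariance of the covariate noise is known and is subtracted in $\Sxx$.

\appendices
\section{The proof of Theorem~\ref{thm3}}\label{proof3}
\begin{proof}
\emph{Step 1. Control the averages.} The identities (\ref{centered}) and the bound $\|\dx_k\|_{\psi_2}\le\dot K$ use neither the rank nor the bound on $\|\bm\epsilon_k\|_{\psi_2}$, so they hold for the vectorized model. Lemma~\ref{conc}, with $s$ in place of $m$, gives $\Sxx\succeq\frac{\kappa_0}2\bm I$ with probability at least $1-e^{-s}$.

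Reshape $\bm\eta_k$, $\bm\xi_{k2}$ and the rows of $\bm G$ as $p\times q$ matrices. Then $\bm G^{(i)}=\frac1n\sum_k(\dot x_{ki}\bm\eta_k-\E\dot x_{ki}\bm\eta_k)$. For unit vectors $\bm u,\bm v$,
\[
\bm u^\top\bm\eta_k\bm v=\bm u^\top\bm E_k\bm v+\langle\bm u\bm v^\top,\bm\xi_{k2}\rangle-\bm c^\top\bm\xi_{k1},
\]
where $c_j=\bm u^\top\Th_0^{(j)}\bm v$. As $\|\bm u\bm v^\top\|_F=1$ and $\|\bm c\|_2\le R$, Lemma~\ref{dither} gives $\|\bm u^\top\bm\eta_k\bm v\|_{\psi_2}\le\dot E_1$. By (\ref{product}), Lemma~\ref{conc} and a union bound over $i$, we have $2\max_i\|\bm G^{(i)}\|_{op}\le\lambda$ with probability at least $1-se^{-m}=1-e^{-(p+q)}$.

\emph{Step 2. Bound the error.} On these two events $\hTh$ exists. Let $\De=\hTh-\Th_0$ and $r_i=\rank\Th_0^{(i)}$. As in (\ref{chain}), optimality and Lemma~\ref{trunc} give
\begin{align*}
\tfrac{\kappa_0}2\|\De\|_F^2&\le\lambda\sum_i\big(\|\De^{(i)}\|_{nu}+\|\Th_0^{(i)}\|_{nu}-\|\hTh^{(i)}\|_{nu}\big)\\
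&\le6\lambda\sum_i\sqrt{r_i}\,\|\De^{(i)}\|_F\le6\lambda\sqrt r\,\|\De\|_F,
\end{align*}
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\section{The example for Remark~\ref{size}}\label{counter}
Take $\delta_1=\delta_2=E=0$ and $\bm x_k\sim\mathcal N(0,\sigma^2\bm I)$, with $K=2\sigma$ and $\kappa_0=\sigma^2$. The printed value of $A_1$ is $4$, so the printed condition reads $n\gtrsim\sigma^{-4}d$. For any dimensions, it allows $n=1$ once $\sigma$ is large. The error bound is zero. For large $d$, the statement would thus give exact recovery of each rank-one $\Th_0$ from one sample with probability at least $\frac12$.

Let $d_1\ge3$ and $\Th_0=\bm\theta\bm e_1^\top$, with $\bm\theta$ uniform on the unit sphere. Then $\|\Th_0\|_{nu}=1$, and the sample reveals only $(\bm x_1,\bm x_1^\top\bm\theta)$. The conditional law of $\bm\theta$ given this pair is almost surely uniform on a sphere of dimension $d_1-2\ge1$ and positive radius, so it has no atoms. Every estimator therefore equals $\Th_0$ with probability zero, a contradiction.

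\end{document}
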